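# Tight Conditional Lower Bounds for Learning Dyadic Decision Trees, and a Faster Vote of Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dyadic decision trees of Scott and Nowak satisfy a distribution-free oracle inequality and can be computed from $n$ observations in $d$ dimensions in time roughly $n(\log n)^d$. This paper asks how far the factor $(\log n)^d$ can be reduced. Under the strong exponential time hypothesis (SETH), its exponent cannot be lowered to $\theta d$ for any $\theta<1$, even at the expense of a factor $2^{O(d)}n^{O(1)}$. Under the gap version of SETH, the same is true of every learner that returns an axis-parallel tree of polynomial size and, for all distributions, approaches the risk of the best small dyadic tree at a polynomial rate. The obstruction disappears when the output need not be a tree. A weighted vote of at most $n$ boxes satisfies the oracle inequality, with its estimation term enlarged by a factor $O_\epsilon(dn^\epsilon)$, and can be computed in time $2^{O(d/\epsilon)}n^{O(1)}$. The vote rests on a new signed decomposition of boxes, obtained from a theorem on stable committees. The exponent $d/\epsilon$ is shown, unconditionally, to be of optimal order for this decomposition and for statistical query learners that match the risk bound of the vote.

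## I. Introduction

Dyadic decision trees (DDTs) combine a strong statistical guarantee with an exact algorithm. Scott and Nowak [1] showed that a DDT selected with a spatially adaptive penalty satisfies an oracle inequality for every distribution, and deduced nearly minimax rates from it. The tree is found by a dynamic program that visits about $n(\log n)^d$ cells. They single out this dependence on $d$ as the main practical limitation of the method.

The base $\log n$ is the number of side lengths available in one coordinate. It might be a feature of the algorithm, of the penalty, or of the statistical guarantee. We show that, under complexity assumptions, it is the cost of returning a tree.

**Exact Computation:** Under SETH, the estimator of [1] cannot be computed in time $2^{O(d)}n^{O(1)}(\log n)^{\theta d}$ for any $\theta<1$.

**Learning Any Tree:** Under Gap-SETH, the same bound applies to every learner that outputs an axis-parallel tree of polynomial size and satisfies a much weakened oracle inequality, still distribution-free and with leading constant one. Under Gap-ETH the bound is $(\log n)^{\Omega(d)}$.

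**Voting:** A vote of boxes satisfies the oracle inequality, up to a factor $O_\epsilon(dn^\epsilon)$ in the estimation term, in time $2^{O(d/\epsilon)}n^{O(1)}$. It competes with all axis-parallel trees, dyadic or not.

**Optimality of the Trade-off:** A learner that sees the labels only through statistical queries needs $2^{\Omega(d/\epsilon)}$ of them to match the risk bound of the vote.

Section II recalls the estimator. Section III states the lower bounds for trees, and Section IV treats the vote. Section V concludes, and Section VI contains the proofs.

### A. Notation

The data are $n$ independent copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$, with law $\mathbb P$ and empirical law $\widehat{\mathbb P}_n$. The risk of a classifier is $R(f)=\mathbb P(f(X)\ne Y)$, its empirical risk is $\widehat R_n(f)$, and the Bayes risk is $R^*$. We write $p_A$ and $\hat p_A$ for the true and empirical probabilities of $\{X\in A\}$.

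A *box* is a product of intervals. An *axis-parallel tree* $T$ compares one coordinate with an arbitrary threshold at each internal node. Its set of leaves is $\pi(T)$, those labeled $+1$ form $\pi_+(T)$, and $|T|=|\pi(T)|$. Logarithms are natural unless marked.

### B. Computing and Learning Decision Trees

The dynamic program is due to Donoho [2] and, for scattered data, to Blanchard et al. [3]. On a full lattice design it takes time $O(2^dnd)$ [4].

Optimizing a general decision tree is NP-hard [5]. For arbitrary thresholds, Kobourov et al. [6] exclude time $f(d)n^{o(d/\log d)}$ under the exponential time hypothesis, and Harviainen et al. [7] study the corresponding questions for pruning a given tree. The bound of [6] cannot extend to DDTs at resolution $n$, which are computable in time $d!\,n^{O(1)}$. Alekhnovich et al. [8] and Koch, Strassle and Tan [9] give superpolynomial lower bounds for learning trees by trees on Boolean features, where $2^{O(d)}n^{O(1)}$ time always suffices. We know of no earlier superexponential lower bound in $d$ for computing or learning DDTs.

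Our first reduction adapts the constant-weight encoding of Cygan et al. [10], and gives a slightly superexponential bound in the sense of [11]. Our second encodes constraints by signed points, in the spirit of [12], and amplifies a gap by multiplying labels, as is common in this area [8], [9]. To keep the exponent tight, it superimposes the copies on the same coordinates.

### C. Range Searching and Committees

Range trees [13] write every box, on a given set of $n$ points, as a disjoint union of precomputed boxes. There are $2^{O(d)}n^{O(1)}$ precomputed boxes, but the bound on the number of pieces is $C_\epsilon^dn^\epsilon$ [14]. This would put an exponential factor into the risk bound.

We remove that factor by allowing signed weights. The main tool is the theorem of Jiang, Munagala and Wang [15] on approximately stable committees, which builds on [16]. Here the faces of a box are the voters and the data points are the candidates. The statistical analysis of the vote follows the contraction method of [17]. The query lower bound uses Kearns's model [18] and a moment argument in the style of [19].

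## II. Dyadic Decision Trees

A DDT is an axis-parallel tree in which every split bisects a side of the current cell. For $M=2^L$, let $\mathcal T_M$ be the set of DDTs that split each coordinate at most $L$ times along any path. Put $\lambda_j=j\log(4d)+\log(4n)$, and let $j(A)$ be the depth of $A$. The estimator $\widehat T_n$ of [1] is any minimizer over $\mathcal T_M$ of $\widehat R_n(T)+\Phi_n(T)$, where
$$\Phi_n(T)=\frac1n\sum_{A\in\pi(T)}\sqrt{8\lambda_{j(A)}\max\{n\hat p_A,\ \lambda_{j(A)}-\log2\}}. \tag{1}$$
This is the penalty (9) of [1], with $\delta=1/n$ and the code lengths substituted. By [1, Theorem 3], there is an absolute constant $C_0$ such that, for every distribution,
$$\mathbb E R(\widehat T_n)\le\min_{T\in\mathcal T_M}\Big\{R(T)+C_0\sum_{A\in\pi(T)}\Big(\sqrt{\frac{p_A\lambda_{j(A)}}n}+\frac{\lambda_{j(A)}}n\Big)\Big\}. \tag{2}$$

Unless stated otherwise, $n$ is a power of two and $M=n$. Each observation lies in $(L+1)^d$ cells, so the dynamic program visits at most $n(L+1)^d$ nonempty cells. Since $(L+1)^d\le d!\,e^{L+1}$, its running time is also at most $d!\,(nd)^{O(1)}$.

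### A. Corner Cells

All our lower bounds use the cells that contain the origin. For $a,z\in\{0,\dots,L\}^d$, define
$$Q(a)=\prod_{i=1}^d[0,2^{-a_i}],\qquad x(z)_i=\begin{cases}\frac34\,2^{-z_i},&z_i<L,\\0,&z_i=L.\end{cases}$$
Then
$$x(z)\in Q(a)\iff a\le z\ \text{ coordinatewise}. \tag{3}$$
The cell $Q(a)$ has depth $|a|=\sum_ia_i$. It is a leaf of a DDT with $|a|+1$ leaves, which we call a *path tree* for $a$.

## III. Lower Bounds for Trees

### A. Complexity Assumptions

Formulas have $v$ variables and polynomially many clauses. Algorithms may be randomized with bounded error. The *$(k,\gamma)$-gap problem* is to distinguish satisfiable $k$-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

**SETH** [20]. For every $\theta<1$ there is $k$ such that $k$-SAT has no $O(2^{\theta v})$ time algorithm.

**Gap-ETH** [21], [22]. For some $\gamma,\theta_0>0$, the $(3,\gamma)$-gap problem has no $O(2^{\theta_0v})$ time algorithm.

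**Gap-SETH** (see [23]). For every $\theta<1$ there are $k$ and $\gamma>0$ such that the $(k,\gamma)$-gap problem has no $O(2^{\theta v})$ time algorithm.

### B. Computing the Penalized Estimator

**Theorem 1.** *Assume SETH, and let $0<\theta<1$ and $C\ge1$.*

*(a) No algorithm computes $\widehat T_n$ in time $O(C^dn^C(\log n)^{\theta d})$, or in time $O(n^Cd^{\theta d})$.*

*(b) If $L$ is part of the input, there are arbitrarily large fixed $d$ for which no algorithm computes $\widehat T_n$ in time $O(n^CL^{\theta d})$.*

*Both statements hold for samples whose two classes are separated by a single dyadic cell.*

Thus the exponent of the dynamic program is optimal in each of these three forms. The hard samples in (a) have $d=\Theta(\log n)$. See Section VI-A for the proof.

### C. Learning Any Tree

A statistician may not need the exact minimizer, dyadic splits, or the precise form of (2). We therefore relax all three.

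Fix $0<\alpha\le1$ and $C\ge1$. An *$(\alpha,C)$ tree learner* is an algorithm that outputs an axis-parallel tree $\widetilde T_n$ with at most $n^C$ leaves and satisfies
$$\mathbb E R(\widetilde T_n)\le\min_{T\in\mathcal T_n}\big\{R(T)+C(d|T|)^Cn^{-\alpha}\big\} \tag{4}$$
for all sufficiently large $n$, all $d$, and all distributions. Inequality (2) implies (4) for every $\alpha<1/2$ and a suitable $C$. It still implies (4) for some $\alpha$ when its estimation term is multiplied by $d^{O(1)}n^{0.49}$.

**Theorem 2.** *Let $\theta>0$. If an $(\alpha,C)$ tree learner runs in time $O(C^dn^C(\log n)^{\theta d})$, then every $(k,\gamma)$-gap problem can be solved in time $2^{\theta v+o(v)}$. Hence $\theta\ge1$ under Gap-SETH, and $\theta\ge\theta_0$ under Gap-ETH.*

The proof is in Section VI-B.

**Remark 1.** The hard distributions are discrete and have $\log d=\Theta(\sqrt{\log n})$. The proof uses the coefficient one on $R(T)$, which (4) shares with (2). Deep cells are essential to both theorems, since a point lies in at most $2^{d+J}$ cells of depth at most $J$. The theorems do not address the cost of attaining the particular rates that [1] derives for bounded densities.

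## IV. Voting with Boxes

### A. A Small Dictionary

The *trace* of a box on a point set is the set of points it contains.

**Theorem 3.** *Consider $N\ge2$ points in $\mathbb R^d$, not necessarily distinct. Let $b\ge2$ be an integer and $h=\lceil\log_bN\rceil$. In time $b^{O(d)}N^{O(1)}$ one can construct a family $\mathcal G$ of at most $b^{442d}N^2$ traces of boxes such that the trace $A$ of any box satisfies*
$$\mathbb I_A=\sum_{B\in\mathcal G,\ B\subseteq A}w_B\mathbb I_B\quad\text{for some weights with}\quad\sum_B|w_B|\le2^{18h}.$$

A dictionary of size $2^{O(d/\epsilon)}N^2$ therefore gives total weight $O(N^\epsilon)$, with no dependence on $d$. See Section VI-C.

### B. An Oracle Inequality

Fix $0<\epsilon\le1$. Apply Theorem 3 to $X_1,\dots,X_n$ with $b=2^{\lceil36/\epsilon\rceil}$, and identify each nonempty trace with its bounding box. Put $\tau=Kd(\log n)^2/n$, where $K$ is a large absolute constant. Let $\hat\omega_B=\sqrt{(\hat p_B+\tau)\tau}$, and choose rational numbers $\kappa_B\in[700\hat\omega_B,800\hat\omega_B]$.

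Over the functions $u=\sum_{B\in\mathcal G}w_B\mathbb I_B$, solve the linear program
$$\text{maximize}\quad\frac1n\sum_{i=1}^nY_iu(X_i)-\sum_B\kappa_B|w_B|\qquad\text{subject to}\quad0\le u(X_i)\le1\ \text{ for all }i. \tag{5}$$
Once the $n$ values $u(X_i)$ are fixed, a basic solution minimizing the penalty has at most $n$ nonzero weights. Let $\hat u$ be such an optimum. Draw $U$ uniformly from $[0,1]$, and set $\hat f_n(x)=+1$ exactly when $\hat u(x)>U$.

**Theorem 4.** *The vote $\hat f_n$ uses at most $n$ boxes and is computable in time $2^{O(d/\epsilon)}n^{O(1)}$. For $n\ge3$, every distribution, and every axis-parallel tree $T$,*
$$\mathbb ER(\hat f_n)\le R(T)+C_\epsilon n^\epsilon\sum_{A\in\pi_+(T)}\Big(\sqrt{\frac{dp_A}n}+\frac dn\Big)+\frac{C_\epsilon}n, \tag{6}$$
*where $C_\epsilon$ depends only on $\epsilon$.*

The proof is in Section VI-D. The estimation term in (6) is at most $O_\epsilon(dn^\epsilon)$ times the one in (2). With $\epsilon=1/4$, the vote satisfies the risk bound (4) in time $2^{O(d)}n^{O(1)}$. Under Gap-ETH, no tree learner does.

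### C. Optimality of the Exponent

The program (5) uses the labels only through averages of the form $n^{-1}\sum_iY_ig(X_i)$. Accordingly, a *query learner* knows the law of $X$ and has unlimited computing time, but learns about $Y$ only by submitting functions $g$, adaptively. The reply may be any number within $\|g\|/\sqrt n$ of $\mathbb E[Yg(X)]$, where $\|g\|^2=\mathbb Eg(X)^2$.

**Theorem 5.** *There are absolute constants $c>0$ and $b_0$ with the following property. For integers $b\ge b_0$ and $r\ge1$, let $d=2br$. There is a set $\Omega\subset[0,1]^d$ of $N=b^{2r}$ points such that, with $X$ uniform on $\Omega$:*

*(a) Let $\mathcal G$ be any family of real functions on $\Omega$. If every dyadic cell $A$ has a representation $\mathbb I_A=\sum_{g\in\mathcal G}w_gg$ on $\Omega$ with $\sum|w_g|\|g\|\le2^r\|\mathbb I_A\|$, then $|\mathcal G|\ge b^{cd}$.*

*(b) Let $n=(4b)^r$. For every query learner that makes at most $b^{cd}/4$ queries, there are a distribution whose Bayes set is one dyadic cell $A$, and valid replies, for which the expected excess risk is at least $2^{r-2}\sqrt{p_A/n}$.*

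For small $\epsilon$, take $b=\lfloor2^{1/(3\epsilon)}\rfloor$ and let $r\to\infty$. Then $N^\epsilon$ and $n^\epsilon$ are at most $2^{2r/3}$. Hence total weight $O(N^\epsilon)$ in Theorem 3 requires $2^{\Omega(d/\epsilon)}$ boxes, and the bound (6) requires $2^{\Omega(d/\epsilon)}$ queries. Part (b) concerns (6), which charges only the positive leaves, and makes no claim about (2). See Section VI-E.

## V. Conclusions

Under SETH, the dynamic program for DDTs has the optimal exponent. Under Gap-SETH, that exponent cannot be improved by changing the penalty, allowing arbitrary thresholds, or accepting a slower polynomial rate in the oracle inequality. Replacing the tree by a vote reduces the base from $\log n$ to a constant.

Three questions remain. Can Theorem 2 be proved from SETH alone? Does it hold when the Bayes classifier is itself a small tree? Finally, can the large constants in Theorem 3 be reduced enough to give a practical method?

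## VI. Proofs

### A. Proof of Theorem 1

Let $\mathcal F\subset\{0,\dots,L\}^d$ be a set of $m\ge1$ vectors, not containing $(L,\dots,L)$. Call $a\in\{0,\dots,L\}^d$ *feasible* if $a\not\le z$ for every $z\in\mathcal F$. Let $j^*$ be the least value of $|a|$ over feasible $a$.

**Lemma 1.** *Let $n\ge(mdL)^{100}$ be a sufficiently large fourth power. Form a sample from $n^{3/4}$ negative copies of $x(z)$ for each $z\in\mathcal F$, and $n_+=n-mn^{3/4}$ positive copies of the origin. Then the leaf of $\widehat T_n$ containing the origin has depth $j^*$.*

*Proof:* Multiply the objective by $n$. We have $m,dL\le n^{0.01}$, $n_+\ge n/2$, and $\lambda_j\le n^{0.03}$ for $j\le dL$.

By (3), a path tree for an optimal $a$ makes no errors. Its objective is at most
$$\sqrt{8n_+\lambda_{j^*}}+dL\sqrt{8mn^{3/4}n^{0.03}}\le\sqrt{8n_+\lambda_{j^*}}+3n^{0.405}.$$
This is less than $n^{3/4}$, which any tree with an error must pay. So $\widehat T_n$ makes no errors, and its leaf at the origin is $Q(a)$ for a feasible $a$.

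Suppose $|a|>j^*$. Since $\lambda_{j+1}-\lambda_j\ge1$, that leaf alone costs at least
$$\sqrt{8n_+\lambda_{j^*+1}}\ge\sqrt{8n_+\lambda_{j^*}}+n^{0.485}.$$
This exceeds the objective of the path tree, a contradiction. ∎

*Encoding a formula.* Choose an integer $g\ge2$ and a number $\theta'$ with $\theta g/(g-1)<\theta'<1$. Let $k$ be given by SETH for $\theta'$.

Let $\mathcal C\subset\{0,\dots,L\}^g$ consist of all vectors with coordinate sum $\sigma$, where $\sigma$ is chosen to maximize $|\mathcal C|$. Then $\sigma<gL$ and
$$L^{g-1}/g\le|\mathcal C|\le(L+1)^{g-1}.$$
Divide the variables of a $k$-CNF formula into $G$ groups of size at most $\lfloor\log_2|\mathcal C|\rfloor$. Give each group $g$ coordinates, so that $d=gG$, and fix a surjection from $\mathcal C$ onto the assignments of each group.

Put two kinds of vectors into $\mathcal F$, with all unspecified coordinates equal to $L$.

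1. For each group, include every vector on that group with sum less than $\sigma$.
2. For each clause, include every choice of members of $\mathcal C$, on the groups it touches, that falsifies it.

Thus $m\le v^{O(1)}(L+1)^{gk}$.

The first kind forces every group of a feasible $a$ to have sum at least $\sigma$. So $|a|\ge G\sigma$, with equality only if every group lies in $\mathcal C$. Distinct members of $\mathcal C$ are incomparable. Such an $a$ is therefore feasible exactly when its assignment satisfies every clause. Hence the formula is satisfiable if and only if $j^*=G\sigma$, which by Lemma 1 can be read from $\widehat T_n$.

*Part (a).* Take $L=4\lceil v/\log_2v\rceil$, $n=2^L$, and the smallest possible $G$. Then $mdL$ is polynomial in $v$, so Lemma 1 applies, and
$$d=(1+o(1))\frac g{g-1}\cdot\frac v{\log_2v}.$$
Both $(\log n)^d$ and $d^d$ equal $2^{gv/(g-1)+o(v)}$. The factor $C^dn^C$ and the cost of building the sample are $2^{o(v)}$. Either running time in (a) would solve $k$-SAT in time $O(2^{\theta'v})$.

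*Part (b).* Fix $G$, and take $L=\lceil(g2^{\lceil v/G\rceil})^{1/(g-1)}\rceil$ and $n=(mdL)^{100}$. Then $L^d=O(2^{gv/(g-1)})$. Also $n\le2^{O(kv/G)}$ for large $v$, with an absolute implied constant. For every sufficiently large $G$, the total time is again $O(2^{\theta'v})$. ∎

### B. Proof of Theorem 2

We may assume $\gamma$ is rational. At most $k\sqrt v$ variables occur in more than a fraction $v^{-1/2}$ of the clauses. We run the test below for each of their at most $2^{k\sqrt v}$ assignments, treating them as constants and keeping all clauses, and accept if any run accepts.

Set $L=\lceil\log_2v\rceil^2$ and $n=2^L$. Divide the remaining variables into $d=\lceil v/\lfloor\log_2L\rfloor\rceil$ blocks of size at most $\lfloor\log_2L\rfloor$. Map $\{0,\dots,L\}$ onto the assignments of each block. For $a\in\{0,\dots,L\}^d$, let $\operatorname{val}(a)$ be the fraction of clauses satisfied.

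*One draw.* A clause depends on a set $S$ of at most $k$ blocks. Let $F:\{0,\dots,L\}^S\to\{0,1\}$ be its truth value, extended by zero outside this grid. Define
$$DF(z)=\sum_{e\in\{0,1\}^S}(-1)^{|e|}F(z+e).$$
Then $|DF|\le2^k$, and telescoping gives $F(a)=\sum_{z\ge a}DF(z)$.

Generate a point $Z$ and a sign $\xi$ as follows. With probability $1-\gamma/2$, let $Z=0$ and let $\xi$ be fair. Otherwise choose a uniform clause, take $z_S$ uniform on its grid, and put $z_i=L$ for $i\notin S$. Set $Z=x(z)$, and give $\xi$ conditional mean $2^{-k}(L+1)^{|S|-k}DF(z_S)$.

Put $\mu=(\gamma/2)(2L+2)^{-k}$. By (3), every $a$ satisfies
$$\mathbb E[\xi\,\mathbb I_{\{Z\in Q(a)\}}]=\mu\operatorname{val}(a),\qquad\mathbb P(Z\in Q(a))\ge1-\gamma/2. \tag{7}$$
The point $Z$ has at most $k$ nonzero coordinates. Any given coordinate is nonzero with probability at most $\zeta=v^{-1/2}\log_2L$.

*The distribution.* Let
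$$t=\Big\lfloor\frac{\alpha L}{2\log_2(1/\mu)}\Big\rfloor,$$
so that $t=\Theta(L/\log L)$ and $\mu^t\ge n^{-\alpha/2}$. Take independent draws $(Z_1,\xi_1),\dots,(Z_t,\xi_t)$. Let $X$ be the coordinatewise maximum of the $Z_j$, and let $Y=\prod_j\xi_j$. Write $\operatorname{cor}(T)=\mathbb E[YT(X)]=1-2R(T)$.

**Lemma 2.** *If $\operatorname{val}(a)=1$ for some $a$, then some $T\in\mathcal T_n$ with at most $dL+1$ leaves has $\operatorname{cor}(T)\ge\mu^t$.*

*Proof:* The point $X$ lies in $Q(a)$ exactly when every $Z_j$ does. By (7), $\mathbb E[Y\mathbb I_{\{X\in Q(a)\}}]=\mu^t$. In a path tree for $a$, label $Q(a)$ by $+1$. Give all other leaves the common label whose total contribution is nonnegative. ∎

**Lemma 3.** *If $\operatorname{val}(a)\le1-\gamma$ for all $a$, then $\operatorname{cor}(T)=o(\mu^t)$ as $v\to\infty$, uniformly over such formulas and over axis-parallel trees with at most $n^C$ leaves.*

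*Proof:* Put $\rho=(1-\gamma/2)\mu$. By (7),
$$\big|\mathbb E[\xi\mid Z\in Q(a)]\big|\le\rho\quad\text{for all }a. \tag{8}$$
The support is finite, so after removing vacuous splits we may assume that every split asks whether $x_i>s$, with $s\ge0$. On the support, any intersection of conditions $x_i\le s$ of this kind coincides with a corner cell.

Follow $X$ down the tree, *exposing* draws along the way. Consider a split $(i,s)$. If an exposed draw has $Z_{j,i}>s$, take the upper branch. Otherwise ask the unexposed draws, in order, whether $Z_{j,i}>s$. At the first positive answer, expose that draw by revealing $(Z_j,\xi_j)$, and take the upper branch. If all answers are negative, take the lower branch.

The transcript determines the leaf. The event that a given transcript occurs is a product event in the draws. So, given the transcript, the unexposed draws are independent, and each is conditioned only to lie in a corner cell. If $H$ draws are exposed, (8) gives
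$$\big|\mathbb E[Y\mid\text{transcript}]\big|\le\rho^{t-H}. \tag{9}$$

Let $\ell=k\lceil L^{3/4}\rceil$, which is less than $t$ for large $v$. For each leaf, let $I$ be the set of coordinates at which its path takes an upper branch. If there are more than $\ell$ of them, keep only $\ell$.

Suppose $X$ reaches this leaf and $H\ge\ell$. We claim that at least $\ell/k$ draws are nonzero somewhere in $I$. If $I$ was not cut down, every exposed draw qualifies. If it was, then $X$ has $\ell$ nonzero coordinates in $I$, and each draw supplies at most $k$ of them.

A union bound over leaves and over sets of $\ell/k$ draws now gives, for large $v$,
$$\mathbb P(H\ge\ell)\le n^C(t\ell\zeta)^{\ell/k}\le n^Cv^{-L^{3/4}/3}\le2^{CL-L^{5/4}/4}=o(\mu^t).$$
Moreover,
$$\rho^{t-\ell}/\mu^t=(1-\gamma/2)^t\rho^{-\ell}=2^{-\Omega(L/\log L)+O(L^{3/4}\log L)}=o(1).$$
By (9), $|\operatorname{cor}(T)|\le\rho^{t-\ell}+\mathbb P(H\ge\ell)$, which proves the lemma. ∎

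*The test.* Run the learner on $n^2$ independent samples of size $n$. Estimate the correlation of each output from $n^2$ fresh observations, and accept if some estimate exceeds $\mu^t/3$.

Since $\mu^t\ge n^{-1/2}$, Hoeffding's inequality shows that each estimate is within $\mu^t/8$ of the truth, except with probability $e^{-\Omega(n)}$. As $n$ is superpolynomial in $v$, all estimates in all runs are this accurate with probability $1-o(1)$. By Lemma 3, formulas of value at most $1-\gamma$ are then rejected.

For a satisfiable formula, some run has $\operatorname{val}(a)=1$ for some $a$. Since $dL=n^{o(1)}$, Lemma 2 and (4) give
$$\mathbb E\operatorname{cor}(\widetilde T_n)\ge\mu^t-n^{-\alpha+o(1)}\ge\tfrac23\mu^t.$$
Correlations are at most one, so each output has correlation at least $\mu^t/2$ with probability at least $\mu^t/6$. The test therefore accepts with probability $1-o(1)$.

Finally, $d\log_2L=(1+o(1))v$, while $C^d$, $n$ and $2^{k\sqrt v}$ are all $2^{o(v)}$. The total time is $2^{\theta v+o(v)}$. ∎

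### C. Proof of Theorem 3

The next lemma is a form of the committee theorem of [15]. We include its argument for completeness.

**Lemma 4 (Jiang, Munagala and Wang).** *Let $\phi_i$, $i\in F$, be finitely many real functions on a finite nonempty set $A$, and let $k\ge1$ be real. There is a nonempty $W\subseteq A$ with $|W|\le6k$ such that each $x\in A$ satisfies $\phi_i(x)>\max_W\phi_i$ for at most $9|F|/k$ indices $i$.*

*Proof:* Fix $V\subseteq F$ and an integer $l\ge1$. If $x$ and the $l$ points of a set $W'$ are drawn independently from one law, then $\phi_i(x)>\max_{W'}\phi_i$ has probability at most $1/l$. By the minimax theorem, there is a random set $W'$ of at most $l$ points with
$$\sum_{i\in V}\Pr\big(\phi_i(x)>\max_{W'}\phi_i\big)\le|V|/l\quad\text{for every }x\in A.$$
Let $s_i$ be a median of $\max_{W'}\phi_i$. Each $x$ then has $\phi_i(x)>s_i$ for at most $2|V|/l$ indices in $V$. Some realization of $W'$ has $\max_{W'}\phi_i\ge s_i$ for at least half of the indices in $V$. Add this realization to $W$, and delete those indices from $V$.

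Start from $V=F$, and perform this step with $l=\lceil k(2/3)^j\rceil$ for each $j\ge0$ such that $k(2/3)^j\ge1$. Then $|W|\le\sum_j2k(2/3)^j\le6k$. For any $x$, the deleted indices contribute at most $(2|F|/k)\sum_j(3/4)^j\le8|F|/k$. At most $|F|/k$ indices are never deleted. ∎

Let $D=2d$, and let $\phi_1,\dots,\phi_D$ be the coordinate functions and their negatives. A *state* is a pair $(P,F)$, where $P$ is a nonempty trace of a box and $F\subseteq\{1,\dots,D\}$. A *target* of this state is a set of the form
$$A=\{x\in P:\phi_i(x)\le s_i\text{ for all }i\in F\}.$$
In the initial state $P$ contains all points and $F$ all indices, so every trace of a box is a target.

We give each state a list of successors that does not depend on the target. We then write the indicator of each target as a linear combination of indicators of its subsets, each a target of a successor. Empty sets are discarded. When $F=\emptyset$, the only target is $P$, and we put $P$ into $\mathcal G$.

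*First phase: halving the number of faces.* This phase lasts while $m=|F|\ge2h$. At move $j=0,1,\dots$ we will have $m\le D2^{-j}$.

The successors are indexed by a nonempty $W\subseteq P$ with $|W|\le54D(3/4)^j/h$ and a set $S\subseteq F$ with $|S|\le m/2$. The successor is
$$\big(\{x\in P:\phi_i(x)\le\max_W\phi_i\text{ for }i\in F\setminus S\},\ S\big).$$
Since $N\le b^h$, there are at most $b^{54D(3/4)^j}2^{D2^{-j}}$ successors. Multiplying over $j$, the phase ends in at most $b^{216D}4^D$ states.

Given a target $A$, apply Lemma 4 with $k=9m/(h(2/3)^j)$. This gives an admissible $W\subseteq A$ such that, for each $x\in A$, the set
$$V(x)=\{i\in F:\phi_i(x)>\max_W\phi_i\}$$
has at most $r=\lfloor h(2/3)^j\rfloor$ elements. Because $\max_W\phi_i\le s_i$, the set
$$A_S=\{x\in A:V(x)\subseteq S\}$$
is a target of the successor $(W,S)$. If $r=0$, then $A=A_\emptyset$, and the move is complete.

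Suppose $r\ge1$, and fix $x\in A$ with $|V(x)|=\nu$. The average of $\mathbb I_{A_S}(x)$ over the sets $S\subseteq F$ of size $y$ is
$$\frac{y(y-1)\cdots(y-\nu+1)}{m(m-1)\cdots(m-\nu+1)}.$$
This is a polynomial in $y$ of degree at most $r$, and it equals one at $y=m$.

Put $\Delta=\lfloor m/(2r)\rfloor$. Since $m\ge2r$, we have $\Delta\ge m/(4r)$. Lagrange extrapolation to $y=m$ from the nodes $0,\Delta,\dots,r\Delta$ expresses $\mathbb I_A$ through the $\mathbb I_{A_S}$ with $|S|\le m/2$. The coefficients do not depend on $x$, and their absolute sum is at most
$$\sum_{l=0}^r\frac{(m/\Delta)^r}{l!\,(r-l)!}\le\frac{(8r)^r}{r!}\le32^r.$$
The values of $r$ over all moves sum to at most $3h$. The first phase therefore has total weight at most $2^{15h}$.

*Second phase: a range tree.* Now $|F|<2h$. Let $i$ be the least index in $F$. Choose quantiles $-\infty=t_0\le t_1\le\dots\le t_b=\infty$ such that each open interval $(t_{l-1},t_l)$ contains $\phi_i(x)$ for at most $|P|/b$ points of $P$. For $l=1,\dots,b$, the successors are
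$$\big(P\cap\{\phi_i\le t_{l-1}\},\ F\setminus\{i\}\big)\qquad\text{and}\qquad\big(P\cap\{t_{l-1}<\phi_i<t_l\},\ F\big).$$
If $t_{l-1}\le s_i<t_l$, the target is the disjoint union of one target of each of these two states.

Every move removes an index or divides $|P|$ by at least $b$. So any path through nonempty states has at most $|F|+h$ moves. Each target breaks into at most $2^{3h}$ members of $\mathcal G$. Each state at the start of this phase produces at most $(2b)^{D+h}\le b^{2D+2}N^2$ members.

Combining the phases, the weight is at most $2^{18h}$, and $|\mathcal G|\le b^{220D+2}N^2\le b^{442d}N^2$. Enumerating the successors constructs $\mathcal G$ within the stated time. ∎

### D. Proof of Theorem 4

The running time follows from Theorem 3 and polynomial-time linear programming. For the risk bound we use two standard facts. The first is the relative deviation inequality of Vapnik and Chervonenkis [24, Theorem 5.1], applied to boxes. The second combines symmetrization and contraction [25, Lemma 6.3 and Theorem 4.12].

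**Lemma 5.** *(i) With probability at least $1-8(2n+1)^{2d}e^{-n\tau}$, every box satisfies $|p_B-\hat p_B|\le2\sqrt{\tau\max(p_B,\hat p_B)}$.*

*(ii) Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, let $\sigma_i$ be independent fair signs, and let $q\ge1$. For a bounded class of functions $u$,*
$$\Big\|\sup_u\big|(\widehat{\mathbb P}_n-\mathbb P)[Y\psi(u(X))]\big|\Big\|_q\le4\Big\|\sup_u\Big|\frac1n\sum_i\sigma_iu(X_i)\Big|\Big\|_q.$$

Let $\psi$ be truncation to $[0,1]$. Averaged over $U$, the risk of the vote is $\mathbb P(Y=1)-\mathbb P[Y\psi(\hat u(X))]$.

Put $\omega_B=\sqrt{(p_B+\tau)\tau}$ and $\|w\|_\omega=\sum_B|w_B|\omega_B$. On the event in (i), $p_B+\tau$ and $\hat p_B+\tau$ agree within a factor 5. In particular, $\kappa_B\ge300\omega_B$ there.

Let $q=\lceil\log n\rceil$, and define, with the supremum over all boxes,
$$\Xi=\sup_B\frac1{\omega_B}\Big|\frac1n\sum_i\sigma_i\mathbb I_B(X_i)\Big|.$$
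By Hoeffding's inequality and a union bound over traces, all these averages are at most $\sqrt{2\hat p_B\tau}$ in absolute value, except with probability $2(2n+1)^{2d}e^{-n\tau}$. For large $K$, it follows that $\Xi\le\sqrt{10}$ except with probability $n^{-q}$. We always have $\Xi\le1/\tau\le n$, so $\|\Xi\|_q\le5$.

Apply (ii) to all finite combinations of boxes with $\|w\|_\omega\le s$. The supremum on the left has $q$-norm at most $20s$. By Markov's inequality, it exceeds $150s$ with probability at most $n^{-2}$. Take a union bound over $s=2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. With probability $1-O(1/n)$, every combination satisfies
$$\big|(\widehat{\mathbb P}_n-\mathbb P)[Y\psi(u(X))]\big|\le300\big(\|w\|_\omega+1/n\big), \tag{10}$$
the case $\|w\|_\omega>1$ being trivial.

Now expand each leaf in $\pi_+(T)$ by Theorem 3. The sum of these expansions equals $\mathbb I_{\{T=1\}}$ on the sample, so it is feasible in (5). Each trace used for $A$ is contained in the trace of $A$, so the penalty of this sum is at most $800\cdot2^{18h}\sum_{A\in\pi_+(T)}\hat\omega_A$.

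On the events in (i) and (10), optimality of $\hat u$ gives
$$-\mathbb P[Y\psi(\hat u(X))]\le-\widehat{\mathbb P}_n[Y\mathbb I_{\{T(X)=1\}}]+800\cdot2^{18h}\sum_{A\in\pi_+(T)}\hat\omega_A+\frac{300}n.$$
Off these events, the inequality fails by at most 2. Add $\mathbb P(Y=1)$ and take expectations. The first term on the right becomes $R(T)$, and Jensen's inequality gives $\mathbb E\hat\omega_A\le\sqrt{p_A\tau}+\tau$. Finally, $2^{18h}\le2^{18}n^{\epsilon/2}$, and the logarithms in $\tau$ are absorbed by $C_\epsilon n^{\epsilon/2}$. This proves (6). ∎

### E. Proof of Theorem 5

Use corner cells with $L=b$, and write $[b]=\{1,\dots,b\}$. Assign two coordinates to each pair $(j,i)$ with $j\le r$ and $i\in[b]$.

A point $x(z)$ of $\Omega$ is specified by choosing $(i_j,s_j)\in[b]^2$ for each $j$. On the two coordinates of $(j,i_j)$, put $z=(s_j,b-s_j)$. All other entries of $z$ equal $L$.

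For an array $a\in[b]^{r\times b}$, let $A_a$ be the corner cell with levels $(a_{j,i},b-a_{j,i})$. By (3), the point lies in $A_a$ exactly when $s_j=a_{j,i_j}$ for all $j$. Each $A_a$ thus has probability $p=b^{-r}$. For uniform $a$, each point also lies in $A_a$ with probability $p$.

**Lemma 6.** *For $b\ge b_0$, uniform $a$, and any nonzero function $g$ on $\Omega$,*
$$\Pr_a\Big(\big|\mathbb E[g(X)\mathbb I_{A_a}(X)]\big|\ge2^{-r}\sqrt p\,\|g\|\Big)\le b^{-d/3072}.$$

*Proof:* Work in Euclidean space with norm $|\cdot|_2$. The normalized indicator of $A_a$ is the tensor product $f_a=f_1\otimes\cdots\otimes f_r$ of the independent unit vectors
$$f_j=b^{-1/2}\sum_{i\in[b]}e_{(i,a_{j,i})}\in\mathbb R^{b\times b}.$$
The event in the lemma is $|\langle g,f_a\rangle|\ge2^{-r}|g|_2$.

First take $r=1$ and $|g|_2=1$. Call an entry of $g$ *large* if its magnitude exceeds $1/(16\sqrt b)$. There are at most $256b$ large entries. The number $H$ of them in the support of $f_1$ is a sum of independent Bernoulli variables, with mean at most 256. By Cauchy–Schwarz,
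$$|\langle g,f_1\rangle|\le\tfrac1{16}+\sqrt{H/b}.$$
For large $b$, the Chernoff bound gives
$$\Pr(H\ge b/256)\le(2^{16}e/b)^{b/256}\le b^{-b/512}.$$
Put $q=b\log_2b/1536$, which is at least 2 for large $b$. Since $|\langle g,f_1\rangle|\le1$ always, we obtain
$$\|\langle g,f_1\rangle\|_q\le\tfrac18+b^{-b/(512q)}=\tfrac14.$$

For general $r$, write $g=\sum_\iota e_\iota\otimes g_\iota$ and $f_a=f_1\otimes f'$. Apply the preceding bound conditionally on $f'$, and then the triangle inequality in $L^{q/2}$:
$$\|\langle g,f_a\rangle\|_q\le\frac14\Big\|\Big(\sum_\iota\langle g_\iota,f'\rangle^2\Big)^{1/2}\Big\|_q\le\frac14\Big(\sum_\iota\|\langle g_\iota,f'\rangle\|_q^2\Big)^{1/2}.$$
By induction this is at most $4^{-r}|g|_2$. Markov's inequality bounds the required probability by $2^{-rq}=b^{-d/3072}$. ∎

Set $c=1/3072$.

*Part (a).* Take the inner product of the representation of $\mathbb I_{A_a}$ with $\mathbb I_{A_a}$ itself. This gives
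$$p\le2^r\sqrt p\,\max_{0\ne g\in\mathcal G}\frac{|\mathbb E[g\mathbb I_{A_a}]|}{\|g\|},$$
where we may assume $\mathcal G$ is finite. So every $a$ belongs to the event of Lemma 6 for some $g\in\mathcal G$. A union bound gives $|\mathcal G|\ge b^{cd}$.

*Part (b).* Let $\mathbb E[Y\mid X]=\mathbb I_{A_a}(X)-p$, so that the Bayes set is $A_a$. Reply zero whenever that is valid, and reply truthfully otherwise. We have
$$\mathbb E[Yg(X)]=\mathbb E[(g-\mathbb Eg)\mathbb I_{A_a}],\qquad2^{-r}\sqrt p=n^{-1/2}.$$
By Lemma 6, zero is a valid reply to a given query for all but a fraction $b^{-cd}$ of the arrays $a$.

Fix the learner's internal randomness, and let $f$ be its output when every reply is zero. It outputs $f$ for at least three quarters of the arrays. The excess risk of $f$ is
$$R(f)-R^*=p(1-p)-\tfrac12\mathbb E[(\mathbb I_{A_a}-p)f].$$
This lies between $0$ and $2p(1-p)$, and its mean over $a$ is $p(1-p)$. The learner's excess risk, averaged over $a$, is therefore at least $p(1-p)/2\ge p/4$.

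Averaging over the internal randomness, some $a$ has expected excess risk at least $p/4=2^{r-2}\sqrt{p/n}$. ∎

## References

[1] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[2] D. Donoho, "CART and best-ortho-basis: A connection," *Ann. Stat.*, vol. 25, 1997.

[3] G. Blanchard, C. Schäfer, Y. Rozenholc, and K.-R. Müller, "Optimal dyadic decision trees," *Machine Learning*, vol. 66, 2007.

[4] S. Chatterjee and S. Goswami, "Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees," arXiv:1911.11562.

[5] L. Hyafil and R. Rivest, "Constructing optimal binary decision trees is NP-complete," *Inform. Process. Lett.*, vol. 5, 1976.

[6] S. Kobourov et al., "The influence of dimensions on the complexity of computing decision trees," arXiv:2205.07756.

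[7] J. Harviainen, F. Sommer, M. Sorge, and S. Szeider, "Optimal decision tree pruning revisited: Algorithms and complexity," in *Proc. ICML*, 2025.

[8] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi, "The complexity of properly learning simple concept classes," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[9] C. Koch, C. Strassle, and L.-Y. Tan, "Superpolynomial lower bounds for decision tree learning and testing," arXiv:2210.06375.

[10] M. Cygan et al., "On problems as hard as CNF-SAT," *ACM Trans. Algorithms*, vol. 12, 2016.

[11] D. Lokshtanov, D. Marx, and S. Saurabh, "Slightly superexponential parameterized problems," *SIAM J. Comput.*, vol. 47, 2018.

[12] A. Backurs, N. Dikkala,and C. Tzamos, "Tight hardness results for maximum weight rectangles," in *Proc. ICALP*, 2016.

[13] J. Bentley and H. Maurer, "Efficient worst-case data structures for range searching," *Acta Informatica*, vol. 13, 1980.

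[14] K. Bringmann, T. Husfeldt, and M. Magnusson, "Multivariate analysis of orthogonal range searching and graph distances," *Algorithmica*, vol. 82, 2020.

[15] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[16] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," in *Proc. ACM EC*, 2019.

[17] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers," *Ann. Stat.*, vol. 30, 2002.

[18] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, 1998.

[19] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM J. Comput.*, vol. 47, 2018.

[20] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

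[21] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC Report TR16-128, 2016.

[22] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proc. ICALP*, 2017.

[23] D. Aggarwal, H. Bennett, A. Golovnev, and N. Stephens-Davidowitz, "Fine-grained hardness of CVP(P): Everything that we can prove (and nothing else)," in *Proc. SODA*, 2021.

[24] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[25] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer, 1991.
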